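# Scheduling computations on synchronous processors with provably fewer synchronizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Work Stealing executes a computation with work $T_1$ and span $T_\infty$ on $P$ processors in expected time $O(T_1/P+T_\infty)$. Rito and Paulino showed that $O(PT_\infty)$ expected synchronization operations suffice for this. We improve their bound in the setting of their analysis: processors advance in lock step, nodes have out-degree at most two, and only the scheduler's own synchronization is counted. Our scheduler is online and randomized, and moves many nodes per synchronization.

Let $\sigma=T_1/(PT_\infty)$. Given a lower estimate of $\sigma$ that is correct up to a fixed power, the scheduler keeps the expected time $O(T_1/P+T_\infty)$ and performs $O(PT_\infty/\log(2+\sigma))$ expected synchronization operations. For $P$ above a constant this is optimal in the worst case, even among offline schedulers, and deterministic online schedulers can be forced to perform $\Omega(PT_\infty)$. Without an estimate, the bound is $O(P+\sum_{\ell\le T_\infty}P/\log(2+\sigma_\ell))$, where $\sigma_\ell$ is the value of $\sigma$ for the first $\ell$ levels. If a synchronization takes $C\ge2$ steps instead of constant time, the scheduler needs no estimate to achieve expected overheads $O(CP+CPT_\infty/\log C)$ and expected time $O(T_1/P+C+CT_\infty/\log C)$.

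## 1 Introduction

Work Stealing is the standard way of scheduling multithreaded computations. Each processor keeps its ready threads in a deque, and a processor that runs out of work takes a thread from a random victim. The expected execution time is $O(T_1/P+T_\infty)$, and the expected number of steal attempts is $O(PT_\infty)$ [3, 5].

With concurrent deques, even local accesses need expensive instructions such as Compare-And-Swap (CAS) or memory fences [4]. The Low Cost Work Stealing algorithm of Rito and Paulino [15] avoids most of these by exposing work only on request. It keeps the optimal expected time and executes $O(PT_\infty)$ CAS and fence instructions in expectation, a constant number per steal attempt.

The remaining cost comes from load balancing itself. How often, then, must processors obtain work from each other in order to achieve linear speedup? The bound $PT_\infty$ allows every processor to do so once per level of the computation. We show that once per $\Theta(\log\sigma)$ levels is enough, and that in general nothing less will do. The reason is that processors holding random samples of the ready nodes run out of work at nearly the same time, even if they do not communicate for many levels.

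### 1.1 Related work

Rito and Paulino [15, Theorem 3.10 and Corollary 3.11] prove the bounds that we improve, and Custódio, Paulino and Rito [7] evaluate their algorithm in practice. The tightness argument in [15] concerns that particular algorithm and does not conflict with our results.

Acar et al. make deques private and replace steals by requests and replies [2]. Their analysis involves the number of forks along a path, so it is incomparable with ours when forks are sparse. They also show that atomic read-modify-write instructions can be avoided under total store order [1]. Morrison and Afek [13] remove the owner's fence by using bounded store buffers, and Castañeda and Piña [6] remove fences by allowing a task to be taken more than once. Hendler and Shavit [11] steal half of a deque at a time. None of these works gives a bound below $PT_\infty$ on the worst-case number of times that processors obtain work from one another.

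Wu and Kung [19] study divide-and-conquer trees and count the nodes that are generated by one processor and executed by another. For bounded degree they prove an $O(PT_\infty)$ upper bound, and matching lower bounds in a range of parameters. Our deterministic lower bound is in the same spirit, but allows one operation to move any number of nodes.

Random placement of subproblems goes back at least to Karp and Zhang [12]. Sanders uses random shuffling for tree-shaped computations and analyses random polling with message delays [16]. Gast et al. [9] obtain time $T_1/P+O(C\log(T_1/C))$ for independent tasks under latency $C$. The factor $C/\log C$ is familiar from offline scheduling with communication delays [14]. Our rounds follow the bulk-synchronous style of Valiant [18].

Our analysis borrows two ideas. One is the exponential potential function of Arora, Blumofe and Plaxton [3]. The other is to simulate many steps locally on a random partition while controlling the distance to an ideal process. This appears in round compression for matchings [8, 10] and in couplings for propagation of chaos [17]. The difficulty specific to scheduling is that a join goes to the last processor to reach it, so overloaded processors attract still more work.

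### 1.2 Contributions

We present *Work Shuffling*, a scheduler with an integer parameter $K\ge1$. Its distinctive features are the following.

1. Work changes hands only in collective random shuffles, each costing $O(1)$ fences per processor. No CAS is used.
2. Between shuffles, processors execute randomly chosen nodes of their own. This slows the growth of the imbalance caused by joins.
3. The interval between shuffles adapts to the computation.

Let $\sigma_\ell$ be the number of nodes in the first $\ell$ levels divided by $P\ell$, and put

$$H_K=1+\sum_{\ell=1}^{T_\infty}\frac1{\log_2(1+K+\sigma_\ell)}.$$

In the model of Section 1.3, the expected number of synchronization operations is $O(PH_K)$ and the expected time is $O(T_1/P+(K+C)H_K)$, both with exponential tails (Theorem 3.7). For $K=1$ and constant $C$, this implies all the bounds of [15, Theorem 3.10]. Other choices of $K$ give the remaining upper bounds in the abstract. Section 4 gives the lower bounds, and shows that the bound in terms of $\sigma$ cannot be attained without some information about the input.

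The improvement has a price. Unlike Low Cost Work Stealing, our scheduler relies on lock-step execution for its correctness as well as for its analysis. We bound the number of synchronizations, and make no comparable claim about space, locality or the number of nodes moved. The constants in our proofs are very large, so the results are asymptotic.

### 1.3 Preliminaries

As in [15], a computation is a fixed dag with one root, one sink and out-degree at most two. In-degrees are arbitrary. The dag has $T_1$ nodes, each taking one step. The *level* of a node is the number of nodes on a longest path from the root to it, and $T_\infty$ is the level of the sink. Let $W_\ell$ be the number of nodes of level at most $\ell$, so that $\sigma_\ell=W_\ell/(P\ell)$. We call $\sigma=T_1/(PT_\infty)$ the *slackness*. Every node of level $\ell+1$ has a parent of level $\ell$, so

$$\sigma_{\ell+1}\le3\sigma_\ell\qquad\text{and}\qquad T_1<2^{T_\infty}.\tag{1}$$

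A node becomes *ready* when all its parents have been executed. It is *enabled* by the processor that executes the last of them. Ties are resolved by an adversary who sees the whole past. An *online* scheduler learns about the dag only through the nodes that executions enable. As in [15], detecting that a node is enabled is part of executing its parent, and is not charged to the scheduler.

Every processor executes one instruction per step, and concurrent reads are allowed. Arithmetic, including roots and logarithms, takes constant time. So does drawing a uniform or geometric random variable.

Ordinary scheduler data written by one processor may be read by another only after a fence by the writer and a later fence by the reader. As in [15], there are also one-word *flags* that can be polled without fences. A *synchronization operation* is a CAS, a fence, a change of a flag, or a processor's first observation of such a change. We thus count notifications too, which the theorem of [15] does not. A CAS or fence takes at most $C$ steps, where $C\ge 1$ is known. The *synchronization overheads* are the total time spent in synchronization operations.

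## 2 Work Shuffling

The execution is divided into rounds. In each round, the processors shuffle their work and then run on their own until a sample shows that many of them have advanced far enough. The work of those that lag behind is then spread over all processors and advanced separately.

### 2.1 Piles

An *item* is either a ready node or a *bundle*, which is a pair of items. Executing a node yields the nodes it enables. Executing a bundle takes constant time and yields its two members. Each processor owns a private *pile* of items, and an execution replaces an item by what it yields. A pile therefore grows by at most one item per execution.

There are three operations on piles.

- **Shuffle**$(N)$ is collective, and requires every pile to have at most $N$ items. Processor $p\in\mathbb Z_P$ writes its pile into column $p$ of an $N\times P$ table, padded with blanks. Processor $0$ draws independent uniform shifts $\xi_1,\dots,\xi_N\in\mathbb Z_P$. The new pile of $p$ consists of the items in the cells $(i,p+\xi_i)$, for $1\le i\le N$.
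- **Sweep**$(N)$ executes the oldest item of the pile $N$ times, idling if the pile is empty.
- **Pack**$(M)$ acts only if the pile has $M+k$ items with $k>0$. It then creates $k$ bundles that join $k+1$ items into a balanced binary tree, leaving $M$ items.

**Lemma 2.1.** *Consider a shuffle of piles of average size $\mu$.*

1. *The cells taken by a fixed processor are independent and uniform in their rows. In particular, the size of its new pile is a sum of independent indicators with total mean $\mu$.*
2. *Fix an item and condition on the shift of its row. The number of other items in its new pile is a sum of independent indicators with total mean at most $\mu$.*

*Proof.* The shifts are independent and uniform. In the second case, the conditioning fixes the receiving processor and does not affect the other shifts. ∎

### 2.2 The Work Shuffling Algorithm

Let $M_0$ be a sufficiently large absolute integer constant. Initially one pile contains the root and the others are empty. All processors run Algorithm 1.

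**Algorithm 1: Work Shuffling.**

```
 1  V ← 0;  M ← M0 + K
 2  for r = 1, 2, ... until the sink has been executed:
 3      Shuffle(M)
 4      τ ← Run(M);  N ← M + 2bτ;  V ← V + N
 5      unless late, set the pile aside and continue with an empty one
 6      Shuffle(N);  Sweep(N);  take back any items set aside
 7      Sweep(3N)
 8      Shuffle(6N), during which processor 0 draws and publishes Y
 9      M ← M0 + K + ⌈sqrt(5V/(r+1))⌉ + 2Y
10      Pack(M)
```

The procedure **Run**$(M)$ uses the parameters

$$b=\lceil M^{1/2}\rceil,\qquad F=M^{3/4},\qquad s=\tfrac1{240}\ln M.$$

By the choice of $M_0$, we have $12\le b\le F$, $s\ge2$ and $3sF+b\le M$. Each processor has a private *clock*, initially $0$, and a flag, initially lowered. The run consists of *beats* $t=0,1,\dots$, each of which has three parts.

1. A processor with $n$ items sets $q=b/(n+F)$ and marks each item independently with probability $q$. It executes the marked items, or the first $2b$ of them if there are more.
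2. It adds $q$ to its clock, and raises its flag if the clock is at least $3s$.
3. Processor $0$ reads the flags of $b$ independent uniformly random processors. If at least half are raised, it ends the run through a stop flag that all processors poll.

The procedure returns the number $\tau$ of beats. A processor is *late* if its final clock is less than $s$. Every run ends, since there are finitely many items and so all clocks eventually reach $3s$.

To draw $Y$ in line 8, processor $0$ reads one fresh uniformly random cell in each row of the table and counts the items it finds.

Piles have at most $N$ items after line 4, at most $3N$ after line 6, and at most $6N$ after line 7. All shuffles are therefore legal. Each processor executes at most $5N$ items in the round.

### 2.3 An Implementation

Piles are stored in arrays. Marks are generated by geometric skips, stopping after $2b$ marks, so a beat takes $O(b)$ steps. All processors know $M$ and $N$, and they pad each operation and each part of a beat to a common length. Flags store round numbers and need no resetting.

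A *barrier* consists of two successive fences by every processor, each padded to $C$ steps. A shuffle has one barrier after the table and shifts are written, and another after they are read. The barriers of line 8 also publish $Y$ and whether the sink has been executed. A round thus takes $O(N+C)$ steps.

The term $2Y$ in line 9 ensures that few bundles are created.

**Lemma 2.2.** *Condition on the state before line 8. Let $k$ be the number of bundles created in line 10, either by a fixed processor or by the processor that receives a fixed item. Then $\mathbb E[(3/2)^k]\le2$ and $\mathbb E[k]\le2$.*

*Proof.* Let $\mu$ be the average pile size. In the second case, condition also on the shift of the item's row. By Lemma 2.1, $k\le\max(0,X-2Y)$, where $X$ is a sum of independent indicators with total mean at most $\mu$. The variable $Y$ is an independent such sum with mean $\mu$. Hence

$$\mathbb E[(3/2)^k]\le1+\mathbb E[(3/2)^X]\,\mathbb E[(4/9)^Y]\le1+e^{\mu/2}e^{-5\mu/9}\le2.$$

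The second claim follows from $(3/2)^k\ge1+k/2$. ∎

## 3 Analysis

We first express both costs in terms of the number $R$ of rounds, and then bound $R$. Omitted proofs are in the appendix. Throughout, $0<\varepsilon<1$.

**Lemma 3.1.** *With probability at least $1-\varepsilon$, the execution time is $O(T_1/P+(K+C)R+\ln(1/\varepsilon))$.*

**Lemma 3.2.** *Work Shuffling performs $O(PR)$ synchronization operations, none of which is a CAS.*

*Proof.* In a round, each processor executes twelve fences. Its flag changes at most once and is read only by processor $0$. The stop flag changes once. ∎

### 3.1 Bounds on the number of rounds

A node of level $\ell$ has *potential* $\phi=4^{-\ell}$. A bundle with members $x$ and $y$ has potential $2(\phi(x)+\phi(y))$. The potential of a pile is the sum over its items, and $\Phi_r$ is the total potential at the start of round $r$. We write $M_r$ for the value of $M$ at that time.

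**Lemma 3.3.** *Executing an item $x$ yields items of total potential at most $\phi(x)/2$. Applying Sweep$(N)$ to a pile of $n\le N$ items multiplies its potential by at most $2n/N$.*

The next lemma is the core of the analysis. It holds for every dag and every $P$, although no work is exchanged during a run.

**Lemma 3.4.** *Condition on the state at the start of a round. The expected fraction of late processors in that round is at most $M^{-1/8}$.*

It follows that a round reduces the potential by a polynomial factor in $M$. A phase of $\Theta(P)$ steal attempts in [3, 15] is only guaranteed a constant factor.

**Lemma 3.5.** *Let $\alpha=1/1000$. Conditioned on the history before round $r$, we have $\mathbb E[\Phi_{r+1}]\le M_r^{-\alpha}\Phi_r$.*

Line 9 makes $M_r$ grow with the slackness of the levels already completed. This gives the following bound.

**Lemma 3.6.** *With probability at least $1-\varepsilon$, we have $R=O(H_{K,\varepsilon})$, where*

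$$H_{K,\varepsilon}=H_K+\frac{\ln(1/\varepsilon)}{\log_2(1+K)}.$$

We can now state the main result.

**Theorem 3.7.** *Consider any computation executed by Work Shuffling with parameter $K\ge1$ on $P$ lock-step processors, in the model of Section 1.3. The expected execution time and the expected number of synchronization operations are, respectively,*

$$O\!\left(\frac{T_1}P+(K+C)H_K\right)\qquad\text{and}\qquad O(PH_K).$$

*With probability at least $1-\varepsilon$, the same bounds hold with $H_{K,\varepsilon}$ in place of $H_K$. The hidden constants are absolute.*

*Proof.* Combine Lemmas 3.1, 3.2 and 3.6, using failure probabilities $\varepsilon/2$. The term $\ln(1/\varepsilon)$ of Lemma 3.1 is absorbed because $\log_2(1+K)\le K$. Integrating the tails gives the expectations, since $H_K\ge1$. ∎

**Corollary 3.8.** *In the setting of Theorem 3.7, the following bounds hold in expectation.*

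1. *If $C=O(1)$ and $K=1$, the time is $O(T_1/P+T_\infty)$ and the number of synchronization operations is*
$$O\Big(P+\sum_{\ell=1}^{T_\infty}\frac P{\log(2+\sigma_\ell)}\Big).$$
2. *If $C=O(1)$ and $(1+\sigma)^\beta\le1+K\le2+\sigma$ for a constant $\beta>0$, the time is $O(T_1/P+T_\infty)$ and the number of synchronization operations is*
$$O\Big(\frac{PT_\infty}{\log(2+\sigma)}\Big).$$
3. *If $K=C\ge2$, the time is $O(T_1/P+C+CT_\infty/\log C)$ and the synchronization overheads are*
$$O\Big(CP+\frac C{\log C}\,PT_\infty\Big).$$

*Proof.* Use $H_K\le1+T_\infty/\log_2(1+K)$. In the second case, $KT_\infty\le T_\infty+T_1/P$ and $\log(1+K)=\Omega(\log(2+\sigma))$. Moreover, $\log(2+\sigma)=O(T_\infty)$ by (1). ∎

## 4 Comparison with Work Stealing

A *diamond* of height $h$ is a complete binary fork tree with $2^h$ leaves, followed by the mirror-image join tree. It models a parallel loop, and has $m=3\cdot2^h-2$ nodes and span $2h+1$.

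The table compares bounds on the expected number of synchronization operations for constant $C$. In every row, the expected time is $O(T_1/P+T_\infty)$.

| Computation | Estimate of $\sigma$ | Bound of [15] | Work Shuffling |
|---|---|---|---|
| One diamond | not needed | $O(P\log m)$ | $O(P(\log P+\log\log m))$ |
| $n$ diamonds in series, $m\ge P^2$ | not needed | $O(Pn\log m)$ | $O(P(n+\log P+\log\log m))$ |
| Any dag with $T_\infty=O(\log T_1)$, $P\le T_1^{0.99}$ | given | $O(P\log T_1)$ | $O(P)$ |

For the first two rows, note that $W_\ell\ge2^{(\ell-1)/2}$ within the first diamond. After $O(\log 2P)$ levels, the terms of $H_1$ are therefore $O(1/\ell)$. In later diamonds $\sigma_\ell=\Omega(m/(Ph))$, so each of them contributes $O(1)$. The last row follows from Corollary 3.8(2).

Our lower bounds apply to all schedulers that execute each node once and obey the following rule.

> Each ready node is held by one processor, initially the one that enabled it, and only its holder may execute it. A node can move to processor $p$ only when $p$ performs a synchronization operation. One operation may move any number of nodes, from any processors.

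Work Stealing, Low Cost Work Stealing and Work Shuffling obey this rule. So do schedulers with private deques, if receiving work counts as an operation. All other communication is free in the lower bounds.

**Theorem 4.1.** *Let $A,K\ge1$ and $P\ge32A$. Let $h,n$ be positive integers with $3\cdot2^h-2\ge80AKh$ and $nh\ge\log_2P$. There is a series-parallel computation with $T_\infty=\Theta(nh)$ and $\sigma=\Theta(2^h/(Ah))$ with the following property. Every scheduler that obeys the rule and has expected time at most $A(T_1/P+KT_\infty)$ on it performs $\Omega(PT_\infty/(Ah))$ synchronization operations in expectation, even if it knows the dag.*

Fix $A$. Taking $K=1$ gives $h=\Theta(\log(2+\sigma))$, which matches Corollary 3.8(2) for every order of magnitude of $\sigma$ above a constant. Taking $K=C$ and the least admissible $h$ matches the number of operations behind Corollary 3.8(3).

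The theorem also shows why Corollary 3.8(2) needs an estimate. Take $K=1$ and the least admissible $h$, and append a diamond of height $nh$ after the sink. An online scheduler with no information about its input cannot distinguish the two dags before executing the old sink. If it guarantees expected time $A(T_1/P+T_\infty)$ on both, it performs $\Omega(PT_\infty)$ expected operations on the longer one, whose slackness is $2^{\Omega(T_\infty)}/P$.

Randomization is needed as well.

**Theorem 4.2.** *Fix $A\ge1$, and let $a$ be the least power of two with $a\ge102A$. Let $P\ge a$, let $w\ge P\log_2(8a)$ be a power of two, and let $n\ge\log_2(16w)$ be an integer. There is a family of computations with common work $T_1=\Theta(nw)$ and common span $T_\infty=\Theta(n)$ with the following property. Every deterministic online scheduler that obeys the rule and takes time at most $A(T_1/P+T_\infty)$ on the whole family performs $\Omega(PT_\infty)$ synchronization operations on some member. The constants depend only on $A$.*

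Here the slackness is $\Theta(w/P)$. It may be arbitrarily large and known to the scheduler.

## 5 Conclusion

On lock-step processors with known slackness $\sigma$, and for $P$ above a constant, the worst-case expected number of synchronizations needed for expected time $O(T_1/P+T_\infty)$ is $\Theta(PT_\infty/\log(2+\sigma))$. A randomized online scheduler attains this bound, knowing the dag does not improve it, and deterministic online schedulers cannot attain it. We leave open whether the same saving is possible when processor speeds are adversarial, or together with the space guarantees of Work Stealing.

## Appendix: Proofs

We use two standard inequalities.

- *Hoeffding's inequality.* The average of $b$ independent indicators exceeds its mean by $1/4$ or more with probability at most $e^{-b/8}$. The same holds for deviations below the mean.
- *Ville's inequality.* A nonnegative supermartingale starting at $x>0$ ever exceeds $x/\varepsilon$ with probability at most $\varepsilon$.

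Within a run, $n_{p,t}$ and $S_{p,t}$ denote the pile size and clock of processor $p$ before beat $t$, and $q_{p,t}=b/(n_{p,t}+F)$. We prove Lemmas 3.3–3.6 first, as they do not depend on Lemma 3.1.

### Proof of Lemma 3.3

A node enables at most two nodes, each of larger level. For a bundle, the first claim holds by definition.

In a sweep of a nonempty pile, call the initial items generation $0$, and call the items yielded by generation $i$ generation $i+1$. Generations are executed in order, and generation $i$ has at most $2^in$ items. So the first $j=\lfloor\log_2(N/n)\rfloor$ generations are executed completely. The potential is thereby multiplied by at most $2^{-j}\le2n/N$. ∎

### Proof of Lemma 3.4

Consider the items in the piles at the start of the round, which we call *initial*. Consider also the items nested inside them and the nodes that are not yet ready. In this proof we call all of these items. They form a finite dag of out-degree at most two, in which a bundle is the only parent of its members. At any time, an item is *waiting* for a parent, *available* at some processor, or *executed*.

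Let $U_{x,t}$, for all items $x$ and beats $t$, be independent and uniform in $[0,1]$. We may assume that processor $p$ marks its item $x$ in beat $t$ exactly when $U_{x,t}\le q_{p,t}$. For the analysis, let the beats continue after the stop. We call this the *real run*. Let $\mathcal F_t$ be the history before beat $t$, including the shifts of line 3 and all $U_{x,i}$ with $i<t$.

**Step 1: an ideal run.** The ideal run starts with the same items. If $\tilde Q_t$ is its set of available items before beat $t$, put

$$\tilde n_t=\frac{|\tilde Q_t|}P,\qquad\tilde q_t=\frac b{\tilde n_t+F},\qquad\tilde S_t=\sum_{i<t}\tilde q_i.$$

In beat $t$, it executes every $x\in\tilde Q_t$ with $U_{x,t}\le\tilde q_t$.

Each initial item founds a *family*. A newly available item joins the family of the first, in a fixed order, of its parents executed in that beat. Everything defined so far depends only on the variables $U$, and not on the shifts. We place each family at the processor that received its founder in line 3. Let $\tilde n_{p,t}$ be the number of items of $\tilde Q_t$ placed at $p$.

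Let $\theta$ be the first $t$ with $\tilde S_t\ge2s$, and put $u=2s+1$. Since there are finitely many items, $\theta$ is a bounded stopping time. Since $\tilde q_t\le1$, we have $\tilde S_\theta\le u$.

**Step 2: the ideal run is balanced.** For an initial item $x$, let $f_{x,t}$ be the number of available members of its family before beat $t$. Let $g_{x,t}$ be one plus the number of executed members. Then $f_{x,t}\le g_{x,t}$. Given $\mathcal F_t$, the increment of $g_{x,t}$ is binomial with parameters $f_{x,t}$ and $\tilde q_t$, so

$$\mathbb E[g_{x,t+1}^2\mid\mathcal F_t]\le(1+4\tilde q_t)\,g_{x,t}^2.$$

Thus $e^{-4\tilde S_t}g_{x,t}^2$ is a supermartingale, and $\mathbb E[g_{x,\theta}^2]\le e^{4u}$. There are at most $PM$ initial items, so $\Gamma=\frac1P\sum_xg_{x,\theta}^2$ satisfies $\mathbb E[\Gamma]\le Me^{4u}$.

Condition on all the variables $U$, and let $t\le\theta$. By Lemma 2.1(1), $\tilde n_{p,t}$ is a sum of independent contributions, one from each row. Its mean is $\tilde n_t$, and its variance is at most $\frac1P\sum_xf_{x,t}^2\le\Gamma$. Hence $A_t=\sum_p|\tilde n_{p,t}-\tilde n_t|$ has conditional mean at most $P\sqrt\Gamma$, and

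$$\mathbb E\sum_{t<\theta}\tilde q_tA_t\le uP\,\mathbb E\sqrt\Gamma\le ue^{2u}P\sqrt M.\tag{2}$$

Also, $\tilde n_t\le\Gamma$ for $t\le\theta$, and $\theta=\sum_{t<\theta}\tilde q_t(\tilde n_t+F)/b$. Therefore

$$\mathbb E[\theta]\le\frac{u(\mathbb E[\Gamma]+F)}b\le2ue^{4u}\sqrt M.\tag{3}$$

**Step 3: where the runs differ.** Define two sets for beat $t$.

- $B_t$ consists of the items $x$ available in the real run for which exactly one of the following holds: $x$ is executed in beat $t$ of the real run, or $U_{x,t}\le\tilde q_t$.
- $J_t$ consists of the items that become available in beat $t$ of the ideal run and have at least two parents executed in that beat.

Let $Z_0=\emptyset$. Obtain $Z_{t+1}$ from $Z_t$ by adding $J_t$, $B_t$, the children of items of $B_t$, and the children of all $x\in Z_t$ with $U_{x,t}\le\tilde q_t$. We prove two claims by induction on $t$.

(a) Before beat $t$, every item outside $Z_t$ has the same state in both runs, including its processor if it is available.

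(b) If $x$ is executed in beat $t$ of either run and has a child outside $Z_{t+1}$, then it is executed in beat $t$ of both runs, at the same processor.

Claim (a) is clear for $t=0$. Assume it for $t$, and let $x$ be as in (b). Then $x\notin B_t$, so $U_{x,t}\le\tilde q_t$ whichever run executes it. It follows that $x\notin Z_t$. By (a), $x$ is available at the same processor in both runs, and both execute it. This proves (b).

Now let $x\notin Z_{t+1}$. If $x$ was already executed, there is nothing to prove. If it was available, the runs treat it alike because $x\notin B_t$. If it was waiting, apply (b) to all beats up to $t$. The same parents of $x$ have been executed in both runs, in the same beats and at the same processors. So $x$ becomes available in both runs or in neither. If it does, exactly one of its parents was executed in beat $t$, because $x\notin J_t$. Both runs give $x$ to the processor of that parent. This proves (a) for $t+1$.

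By (a),

$$D_t:=\sum_p|n_{p,t}-\tilde n_t|\le A_t+2|Z_t|.\tag{4}$$

**Step 4: the difference grows slowly.** The definitions give

$$|q_{p,t}-\tilde q_t|=\tilde q_t\,\frac{|n_{p,t}-\tilde n_t|}{n_{p,t}+F}.\tag{5}$$

An item $x$ of processor $p$ belongs to $B_t$ only if $U_{x,t}$ lies between $q_{p,t}$ and $\tilde q_t$, or if $x$ is marked but not executed. By (5), the conditional expected number of items of the first kind, over all processors, is at most $\tilde q_tD_t$.

For the second kind, the number $X$ of marks at one processor has conditional mean $\nu\le b$ and conditional variance at most $b$. Since $\max(0,X-2b)\le(X-\nu)^2/(4b)$, each processor contributes at most $1/4$ in expectation. Thus

$$\mathbb E\big[|B_t|\bigm|\mathcal F_t\big]\le\tilde q_tD_t+P/4.$$

Out-degrees are at most two, so at most $|\tilde Q_t|$ items have two or more parents in $\tilde Q_t$. Such an item belongs to $J_t$ only if *all* these parents are executed in beat $t$. Whatever the in-degrees, therefore,

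$$\mathbb E\big[|J_t|\bigm|\mathcal F_t\big]\le|\tilde Q_t|\,\tilde q_t^2\le Pb\,\tilde q_t.$$

Combining these bounds with (4) and the definition of $Z_{t+1}$ gives

$$\mathbb E\big[|Z_{t+1}|\bigm|\mathcal F_t\big]\le(1+8\tilde q_t)|Z_t|+\tilde q_t(3A_t+Pb)+P.$$

Multiply by $e^{-8\tilde S_{t+1}}$, which is $\mathcal F_t$-measurable and at most $1$, and sum over $t<\theta$. This yields

$$\mathbb E\big[e^{-8\tilde S_\theta}|Z_\theta|\big]\le\mathbb E\sum_{t<\theta}\big(\tilde q_t(3A_t+Pb)+P\big).$$

By (2), (3) and $b\le2\sqrt M$, we conclude that

$$\mathbb E|Z_\theta|\le7ue^{12u}P\sqrt M.\tag{6}$$

**Step 5: the clocks agree.** Call $p$ *deviant* if $|S_{p,\theta}-\tilde S_\theta|\ge1$, and let $\delta$ be the fraction of deviant processors. Using (5), then (4), (2), (6) and $Z_t\subseteq Z_\theta$, we get

$$\mathbb E[\delta]\le\frac1{PF}\,\mathbb E\sum_{t<\theta}\tilde q_tD_t\le15u^2e^{12u}M^{-1/4}=O(M^{-3/20}\ln^2M).$$

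The last step uses $e^{12u}=e^{12}M^{1/10}$.

Since $s\ge2$, every processor that is not deviant has $s<S_{p,\theta}<3s$. If $\tau\ge\theta$, only deviant processors can therefore be late. If $\tau<\theta$, then either $\delta>1/4$, or the run was stopped in some beat $t<\theta$ with at most $P/4$ flags raised. By Hoeffding's inequality and a union bound over beats, the latter event has probability at most $e^{-b/8}\mathbb E[\theta]$.

The expected fraction of late processors is thus at most $5\mathbb E[\delta]+e^{-b/8}\mathbb E[\theta]$. By (3), and since $3/20>1/8$, this is at most $M^{-1/8}$ for $M\ge M_0$. ∎

### Proof of Lemma 3.5

In beat $t$, an item of processor $p$ is executed whenever it is marked and fewer than $2b$ other items of $p$ are marked. By independence and Markov's inequality, this has probability at least $q_{p,t}/2$. By Lemma 3.3, the beat multiplies the expected potential of the pile by at most $1-q_{p,t}/4$.

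The potential of the pile times $e^{S_{p,t}/4}$ is therefore a nonnegative supermartingale. Stop it at $\tau$ and sum over $p$. The piles of the processors that are not late have expected total potential at most $e^{-s/4}\Phi_r=M^{-1/960}\Phi_r$.

Now condition on the state after the run, and let $\lambda$ be the fraction of late processors. Their piles have total potential at most $\Phi_r$. The average pile size in the shuffle of line 6 is at most $\lambda N$. By Lemma 2.1(2), each shuffled item lands in a pile of expected size at most $1+\lambda N$. By Lemma 3.3, the shuffled piles have expected total potential at most $2(1/N+\lambda)\Phi_r$ after the sweep.

Lines 7 and 8 do not increase the potential. If Pack creates $k\ge1$ bundles, their tree has depth $\lceil\log_2(k+1)\rceil$. So Pack multiplies the contribution of any item by at most $1+2k$, which has mean at most $5$ by Lemma 2.2. With Lemma 3.4, we obtain

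$$\mathbb E[\Phi_{r+1}]\le5\big(M^{-1/960}+2M^{-1}+2M^{-1/8}\big)\Phi_r\le M^{-\alpha}\Phi_r$$

for $M\ge M_0$. ∎

### Proof of Lemma 3.6

We have $\Phi_1=1/4$. By Lemma 3.5 and Ville's inequality, with probability at least $1-\varepsilon$ every round $r$ satisfies

$$\Phi_r\le4^{-y_r-1},\qquad\text{where}\quad y_r=\alpha\sum_{i<r}\log_4M_i-\log_4(1/\varepsilon).$$

Assume this event, and put $\ell_r=\lfloor y_r\rfloor$.

If some node of level at most $\ell$ is unexecuted, then some node of level at most $\ell$ is ready, and the total potential is at least $4^{-\ell}$. Hence all nodes of level at most $\ell_r$ are executed before round $r$. In particular, $\ell_r<T_\infty$ for every round that takes place.

Let $a=\alpha\log_4(M_0+K)$, which is at least $4$ by the choice of $M_0$. Let $r_0=2+\lceil2\log_4(1/\varepsilon)/a\rceil$. For $r\ge r_0$ we have $y_r\ge a(r-1)/2\ge r$, so $\ell_r\ge r$.

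Let $V_r$ be the value of $V$ at the start of round $r$. At most $5PV_r$ nodes have been executed by then. For $r\ge r_0$ it follows that

$$\frac{5V_r}r\ge\frac{W_{\ell_r}}{P\ell_r}=\sigma_{\ell_r},$$

and line 9 gives $M_r^2\ge1+K+\sigma_{\ell_r}$.

Consider $r_0\le r<R$, and let $j=\ell_{r+1}-\ell_r$. This differs by less than $1$ from $\alpha\log_4M_r\ge4$. Hence $j\ge\frac\alpha2\log_4M_r$ and $3^j\le M_r$. By (1), every $\ell$ with $\ell_r<\ell\le\ell_{r+1}$ has $1+K+\sigma_\ell\le M_r^3$. Thus

$$\sum_{\ell_r<\ell\le\ell_{r+1}}\frac1{\log_2(1+K+\sigma_\ell)}\ge\frac j{3\log_2M_r}\ge\frac\alpha{12}.$$

These ranges are disjoint subsets of $\{1,\dots,T_\infty\}$, so $R\le r_0+12H_K/\alpha$. ∎

### Proof of Lemma 3.1

By Lemma 3.6, $R$ is almost surely finite. A subscript $r$ denotes the value of a quantity in round $r$. The time is $O(V+CR)$, where $V=\sum_{r\le R}N_r$, so it suffices to bound $V$.

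Put $\Lambda=\ln(4/\varepsilon)$. Ville's inequality has the following consequence. If a sequence of variables $\zeta_i$ satisfies $\mathbb E[e^{\zeta_i}\mid\text{past}]\le1$, then with probability at least $1-\varepsilon/4$ all its partial sums are at most $\Lambda$. We apply this four times and assume that all four events hold.

**Bundles.** Let $P\bar k_r$ be the number of bundles created in round $r$. Lemma 2.2 and convexity give $\mathbb E[(3/2)^{\bar k_r}\mid\text{past}]\le2$. Hence $\sum_r\bar k_r=O(R+\Lambda)$. The total number $T'$ of item executions therefore satisfies

$$T'/P\le T_1/P+O(R+\Lambda).\tag{7}$$

**Size estimates.** Let $\mu_r$ be the average pile size in line 8. Line 7 executes every item present at its start, so every item in line 8 was yielded during line 7. Thus $P\sum_r\mu_r\le2T'$. Since $\mathbb E[2^{Y_r}\mid\text{past}]\le e^{\mu_r}$, we get

$$\sum_rY_r=O(T'/P+\Lambda).\tag{8}$$

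**Executions during runs.** In a given beat, let $\nu=n_{p,t}q_{p,t}\le b$ be the expected number of marks at $p$, and let $X$ be the actual number. Then $p$ executes $\min(X,2b)$ items. Given the past,

$$\mathbb E\big[e^{-\min(X,2b)}\big]\le\mathbb E[e^{-X}]+e^{-2b}\Pr[X>2b]\le e^{-0.6\nu}+\frac\nu{2b}e^{-2b}\le e^{-\nu/2}.$$

Marks at different processors are conditionally independent. Let $L_r$ be the sum of $\nu$ over all processors and beats of round $r$. Then

$$\sum_rL_r\le2T'+2\Lambda.\tag{9}$$

**Missed stops.** Let $j_r$ count the beats of round $r$ that end with more than $3P/4$ flags raised but do not stop the run. By Hoeffding's inequality, $\Pr[j_r\ge i\mid\text{past}]\le e^{-ib_r/8}$. Hence $\mathbb E[e^{b_rj_r/16}\mid\text{past}]\le\sum_{i\ge0}e^{-ib_r/16}\le2$, and

$$\sum_rb_rj_r=O(R+\Lambda).\tag{10}$$

**Combining the bounds.** Fix a round, and let $t'$ be the number of its beats that end with at most $3P/4$ flags raised. These beats come first, and $\tau\le t'+j_r+1$. After $t'$ beats, at least $P/4$ processors have clocks below $3s$. Each such processor $p$ satisfies

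$$bt'=\sum_{t<t'}q_{p,t}(n_{p,t}+F)\le\sum_{t<t'}n_{p,t}q_{p,t}+3sF.$$

Averaging over them gives $bt'\le4L_r/P+3sF$. As $3sF+b\le M_r$, we obtain

$$N_r\le3M_r+8L_r/P+2b_rj_r.$$

By line 9 and $\sum_{r\le R}r^{-1/2}\le2\sqrt R$,

$$\sum_{r\le R}M_r\le(M_0+K+1)R+2\sqrt{5VR}+2\sum_rY_r.$$

Together with (7)–(10), these inequalities give

$$V\le6\sqrt{5VR}+O(T_1/P+KR+\Lambda).$$

Finally, $6\sqrt{5VR}\le V/2+90R$, so $V=O(T_1/P+KR+\Lambda)$. ∎

### Proof of Theorem 4.1

Let $m=3\cdot2^h-2$, and let $c$ be the power of two with $P/(64A)<c\le P/(32A)$. Take $c$ chains, each consisting of $n$ diamonds of height $h$ in series. Place them in parallel between a binary fork tree and a binary join tree, each with $c$ leaves. Then

$$cnm\le T_1\le2cnm\qquad\text{and}\qquad2nh\le T_\infty\le5nh,$$

which gives the stated span and slackness.

The hypotheses imply $A(T_1/P+KT_\infty)\le nm/8$. With probability at least $1/2$, the execution therefore takes at most $nm/4$ steps. Consider such an execution.

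The *lifetime* of a diamond consists of the steps after its first node is enabled, up to and including the execution of its last node. Lifetimes along a chain are disjoint. So at least $cn/2$ diamonds have lifetimes of at most $m/2$ steps. Call these diamonds *short*.

In a short diamond, at least $m/2$ nodes are executed by processors other than the one that enabled its first node. Let $p$ be such a processor. The first node of the diamond that $p$ executes was not enabled by $p$. Hence $p$ synchronized during the lifetime of the diamond, before executing any of its nodes.

Thus at least $cnm/4$ executions occur within $m/2$ steps of an earlier synchronization by the same processor. One synchronization accounts for at most $m/2$ of them, so there are at least $cn/2$ synchronizations. The expected number is at least $cn/4=\Omega(PT_\infty/(Ah))$. ∎

### Proof of Theorem 4.2

We build a tree while simulating the scheduler, and join all its leaves to a sink. Begin with a complete binary tree with $4w$ leaves, called the *tokens* of generation $0$. There are $n$ stages, and the first starts at time $0$.

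At the start of stage $g$, at least $w$ tokens of generation $g-1$ are unexecuted. Each has exactly one ready node on its path from the root, possibly itself. Attribute the token to the holder of that node. Let $S$ consist of the $\lceil P/a\rceil\le2P/a$ processors with the most tokens. Together they have at least $w/a$ tokens.

Choose $w/a$ of these tokens, and make each the root of a complete binary tree with $4a$ leaves. The $4w$ new leaves are the tokens of generation $g$. All other tokens of generation $g-1$ become leaves of the final tree.

The stage ends with the first step by which $w$ tokens of generation $g$ have been executed. Every token of generation $g$ executed during the stage becomes a leaf of the final tree. At most $w+P\le2w$ of them are executed, so the next stage can start. All tokens of generation $n$ are leaves.

The construction never changes the outcome of an execution that has already occurred. The scheduler, being deterministic and online, therefore behaves in the same way on the finished dag. Whatever choices were made,

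$$T_1=8w+n\frac wa(8a-2)\le16nw,\qquad T_\infty=\log_2(16w)+n\log_2(4a)\le n\log_2(8a)\le\frac{nw}P.$$

Let the family consist of all dags obtainable in this way. The allowed time is at most $17Anw/P$.

During stage $g$, a token of generation $g$ can be executed only by a processor of $S$ or by one that synchronizes during the stage. If the stage has fewer than $P/a$ synchronization operations, at most $3P/a$ processors execute such tokens. The stage then lasts at least $aw/(3P)\ge34Aw/P$ steps. This can happen in at most $n/2$ stages. The remaining stages contain at least $nP/(2a)=\Omega(PT_\infty)$ operations. ∎
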